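# Decentralized Learning with Consensus at Every Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bounds for decentralized learning with exact or approximate finite-time consensus (FTC) contain a noise term that grows polynomially with the length of the consensus sequence. We study how small this term can be made by a periodic sequence of nonnegative doubly-stochastic matrices on a known connected graph with $K$ agents. Our measure is the noise gain, the steady-state variance of disagreement under unit white noise. On paths and rings the optimal gain is $\Theta(\log^2K)$, whereas a constant matrix on the path has gain at least of order $K$. On every graph, one plus the optimal worst-agent gain lies between constant multiples of $\Delta$ and $\Delta\log^2K$, where $\Delta$ is the least maximum degree of a spanning tree. The upper bounds are achieved by exact FTC sequences with at most one peer per agent and iteration. For smooth strongly-convex problems with bounded noise variance and small step sizes, gradient tracking with one added local filter inherits this gain. Without the filter, no such sequence brings the small-step-size noise coefficient of Aug-DGM below order $K/\log K$ for quadratic costs on a path.

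## I. Introduction and Related Work

A network of $K\ge2$ agents, joined by a connected undirected graph $\mathcal G$, seeks the minimizer $w^o$ of

$$J(w)=\frac1K\sum_{k=1}^KJ_k(w),\qquad w\in\mathbb R^M. \tag{1}$$

Agent $k$ observes only noisy gradients of $J_k$. At iteration $i$, a single-timescale algorithm takes a gradient step and mixes neighboring variables with a combination matrix $A_i$. Let $\Pi=\frac1K\mathbb 1\mathbb 1^{\mathsf T}$. A sequence of period $\tau$ is an *approximate FTC sequence* if

$$\epsilon_\tau\triangleq\|A_\tau\cdots A_1-\Pi\|<1, \tag{2}$$

and it is *exact* if $\epsilon_\tau=0$.

Fainman and Vlaski [1], [2] analyzed gradient tracking with such sequences. With step size $\mu$ and noise variance $\sigma^2$ per agent, their bounds contain the centralized term, of order $\mu\sigma^2/K$, and a network term of order $\mu^2\sigma^2\tau^2/(1-\epsilon_\tau)^2$. They conclude that long sequences hurt performance, and that it can pay to shorten a sequence at the expense of its accuracy. The corresponding bounds in [3], [4] are cubic in $\tau$. None of these bounds can be small when the diameter is large. On the path, which is the example simulated in [1], $\tau/(1-\epsilon_\tau)$ is at least of order $K$.

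This raises a design question: over all sequences that a graph supports, how small can the network term be? Write

$$P_{i,t}\triangleq A_iA_{i-1}\cdots A_{i-t+1},\qquad \widehat P_{i,t}\triangleq P_{i,t}-\Pi,$$

and call $P_{i,t}$ a *window* of length $t$. For doubly-stochastic matrices, define the *noise gain*

$$N_{k,i}\triangleq\sum_{t\ge1}\|e_k^{\mathsf T}\widehat P_{i,t}\|^2=\sum_{t\ge1}\Big(\|e_k^{\mathsf T}P_{i,t}\|^2-\frac1K\Big). \tag{3}$$

This is the steady-state variance of agent $k$ about the network mean when unit white noise is added before every combination step. The subscripts "max" and "av" denote the maximum and the average over agents $k$ and over the phases $i$ of one period.

For a constant matrix, (3) is essentially the mean-square deviation of [5]. Closely related quantities govern decentralized stochastic gradient descent [6] and static gradient tracking [7]. Bamieh et al. [8] showed that, under static and spatially invariant local feedback, this variance grows like $K$ in one dimension and like $\log K$ in two. Tegling et al. [9] extended the limitation to time-invariant relative feedback with an additional state.

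Periodic weights behave differently. Let $\Delta$ be the smallest maximum degree of a spanning tree of $\mathcal G$. For periodic, nonnegative, doubly-stochastic sequences we prove the following.

1. Every graph has an exact FTC sequence with $N_{\max}=O(\Delta\log^2K)$, and every sequence has $1+N_{\max}=\Omega(\Delta)$. Diameter, spectral gap and consensus number do not appear.
2. On paths and rings the optimal gain is $\Theta(\log^2K)$. On a $B\times n$ grid with $B\le n$, one plus the optimal gain is $\Theta(1+B^{-1}\log^2n)$.
3. Under Assumptions 1 and 2 below and a step-size condition, filtered gradient tracking has network term $O(\mu^2\sigma^2N_{\max})$ at a fixed condition number. No bound on heterogeneity is needed.
4. For quadratic costs and $\mu\to0$, the lower bounds in 1 and 2 hold for every filter gain. Unfiltered Aug-DGM has coefficient $\Omega(K/\log K)$ on the path, whatever the sequence.

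The construction keeps averaging over short distances while values are in transit over long ones. Noise of age $t$ is then spread over nearly $t/\Delta$ agents, or over the whole network, whenever it entered.

Several ingredients are known. Directed motion as a remedy for diffusive mixing goes back to [10], routing by swaps to [11], and merging averages one group at a time to [12]. We use the ordering of a tree from [13], and a simple form of the decompositions into 3-smooth integers in [14], [15]. The lower bounds use Win's theorem [16] and an entropy argument modeled on Ruzsa's triangle inequality [17]. The filter plays the role of the periodically refreshed corrections in [18].

## II. Analysis

Stack the local variables into network vectors, and let $K\times K$ matrices act on them blockwise. Let $\boldsymbol q_i$ collect the stochastic gradients evaluated at the local models $\boldsymbol w_i$. For a filter gain $\alpha\in[0,1]$, we study

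$$\begin{aligned}
\boldsymbol d_i&=(1-\alpha)\boldsymbol d_{i-1}+\alpha\boldsymbol q_i,\\
\boldsymbol g_i&=A_i(\boldsymbol g_{i-1}+\boldsymbol d_i-\boldsymbol d_{i-1}),\\
\boldsymbol w_{i+1}&=A_{i+1}\big(\boldsymbol w_i-\mu(\boldsymbol g_i+\boldsymbol q_i-\boldsymbol d_i)\big),
\end{aligned} \tag{4}$$

with $\boldsymbol d_{-1}=\boldsymbol g_{-1}=0$ and deterministic $\boldsymbol w_0$. For $\alpha=1$, this is the Aug-DGM recursion [19] studied in [1], with the tracker rescaled by $\mu$. For $\alpha=0$, it is the diffusion algorithm. The filter $\boldsymbol d_i$ is local and needs no communication.

### A. Overview

Section II-C constructs sequences with small noise gain, and Section II-D proves the lower bounds. Section II-E carries both over to recursion (4).

Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line. The norm $\|\cdot\|_\infty$ is the largest absolute row sum, and $\|\cdot\|_{\max}$ is the largest entry. Symbols introduced inside a proof are local to it.

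### B. Assumptions

**Assumption 1 (Regularity).** The cost $J$ is $\nu$-strongly convex, and each $\nabla J_k$ is $\delta$-Lipschitz. We write $\kappa=\delta/\nu$.

**Assumption 2 (Gradient noise).** Conditioned on the past, the noises $\boldsymbol s_{k,i}=\boldsymbol q_{k,i}-\nabla J_k(\boldsymbol w_{k,i})$ have zero mean, are uncorrelated across agents, and satisfy $\mathbb E\|\boldsymbol s_{k,i}\|^2\le\sigma^2$.

**Assumption 3 (Combination matrices).** The sequence $(A_i)_{i\in\mathbb Z}$ is deterministic and $\tau$-periodic. Each $A_i$ is nonnegative and doubly stochastic, and its off-diagonal entries are supported on the edges of $\mathcal G$.

As in [2], individual matrices need not be primitive. We use two facts repeatedly. Multiplying by a doubly-stochastic matrix on either side does not increase $\|\cdot\|_{\max}$. Also, $\|e_k^{\mathsf T}P_{i,t}\|^2$ is nonincreasing in $t$ and is at most $\|P_{i,t}\|_{\max}$.

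### C. Consensus Error

A *gate* of weight $a\in[0,1]$ applies $\begin{bmatrix}1-a&a\\a&1-a\end{bmatrix}$ to two agents. Weight one is a *swap*. A *round* applies gates to disjoint pairs and leaves the other agents unchanged. Rounds are therefore symmetric, doubly stochastic and one-peer. Write $\Pi_n$ for the $n\times n$ averaging matrix, and set

$$\varphi_n(t)\triangleq\frac{\min\{\log2n,\ \log^22t\}}{t}.$$

**Lemma 1 (Paths of 3-smooth length).** *Suppose that $n$ has no prime factor other than 2 and 3. There is an infinite sequence of rounds on the $n$-agent path in which every window of length $t\ge1$ has entries at most $1/n+C\varphi_n(t)$. Every window of length at least $Cn$ equals $\Pi_n$.*

*Proof:* Call a sequence *spaced* if no edge carries a gate in two consecutive rounds.

*Refining a sequence.* Take a spaced sequence and $b\in\{2,3\}$. Replace position $p$ by the block $bp,\dots,bp+b-1$. Replace a gate of weight $a$ on $(p,p+1)$ in round $t$ by the following *diamond*. At time $bt+d$, for $|d|\le b-1$, place gates on the edges

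$$(bp+y,\ bp+y+1),\qquad y=|d|,\ |d|+2,\ \dots,\ 2b-2-|d|.$$

These gates have weight $a$ if $d=0$ and are swaps otherwise. The layers $d<0$ interleave the two blocks. The layer $d=0$ applies the gate to corresponding members, and the layers $d>0$ undo the interleaving.

The diamonds do not interfere with each other. Member $j\in\{0,\dots,b-1\}$ of the left block is touched only when $|d|\le j$. Member $j$ of the right block is touched only when $|d|\le b-1-j$. By spacing, two diamonds from consecutive rounds that share a block use it once as a left block and once as a right block. Since $j+(b-1-j)<b$, the earlier diamond finishes with each position before the later one starts. Diamonds from rounds at least two apart are separated by at least two time units.

The new sequence is again spaced. Within a diamond, the time plus the left endpoint of the edge has the parity of $b(t+p)$. This parity agrees for overlapping diamonds from consecutive rounds.

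Thus $r$ rounds with product $Q$ become $br+b-1$ rounds with product $Q\otimes I_b$. Append an idle round, exact averaging inside every block, and another idle round. For $b=2$, the averaging is one gate of weight $\frac12$. For $b=3$, it consists of gates of weights $\frac12,\frac23,\frac12$ on the first, second and first edge. After padding with idle rounds, we have a spaced *segment* of $b(r+3)$ rounds with product $Q\otimes\Pi_b$.

*Iterating the refinement.* The case $n=1$ is trivial. Write $n=b_1\cdots b_m$ with $b_j\in\{2,3\}$, and let $n_j=b_1\cdots b_j$ and $n_0=1$. Set

$$r_j=\min\{j^2,\ (m+1-j)^2,\ m\},\qquad\text{so that}\qquad\sum_{j=1}^m\frac1{r_j}<5 .$$

Level $m$ consists of a single position and idle rounds. To obtain level $j-1$, cut level $j$ into runs of $r_j$ rounds, and turn each run into a segment with $b=b_j$. Level $0$ is the desired sequence.

Fix $l\le m$, and define $L_{l,l}=0$ and

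$$L_{j-1,l}=b_j(1+3/r_j)(L_{j,l}+2r_j).$$

We claim that every level-$j$ window of length at least $L_{j,l}$ has entries at most $n_j/n_l$. This is trivial for $j=l$. A level-$(j-1)$ window of length at least $L_{j-1,l}$ contains at least $\max\{1,L_{j,l}/r_j\}$ consecutive whole segments. Their product is $Q\otimes\Pi_{b_j}$, where $Q$ is a level-$j$ window of length at least $L_{j,l}$. The claim follows by downward induction on $j$.

Put $L_l=L_{0,l}$. For $l\ge1$, the recursion gives

$$2^l\le L_l\le2e^{15}\sum_{j\le l}r_jn_j .$$

Since $n_j\le2^{j-l}n_l$, we obtain $L_l\le Cn_l\min\{l^2,m\}$ and $L_m\le Cn$.

A window of length $t\ge L_m$ has entries at most $1/n$, so it equals $\Pi_n$. For $t<L_m$, take the largest $l$ with $L_l\le t$. Then $2^l\le t<Cn_l\min\{(l+1)^2,m\}$. The entries are therefore at most $1/n_l\le C\varphi_n(t)$. ∎

**Lemma 2 (Any number of agents).** *On $K$ positions in a line, allow gates between positions at distance at most two. There is an exact FTC sequence of rounds with $\tau\le CK$ and $\|P_{i,t}\|_{\max}\le1/K+C\varphi_K(t)$ for all $i$ and all $t\ge1$.*

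*Proof:* *Groups.* Let $p\ge0$ be the largest integer with $3p2^p\le K$, and put $n=2^p$. Then $n\ge cK/\log2K$.

For $a=0,\dots,p-1$, pick $u_a\in[n,3n)$ equal to $2^a$ times a power of three. Start from $K$, and at step $a$ subtract $u_a$ if the remainder is not divisible by $2^{a+1}$. The final remainder is a nonnegative multiple of $n$. Hence $K=m_1+\dots+m_Q$, where $Q\ge2$ and every $m_l\in[n,3n)$ has no prime factor other than 2 and 3.

Split the line into consecutive groups of these sizes. Regard each group as an ordered list of tokens that carry values. In an *internal round*, every group performs the next round of Lemma 1 on the values of its tokens. In a *motion round*, tokens are moved by swaps.

*Crossings.* Two neighboring groups of sizes $m,m'$ can trade places as follows. Number the tokens of each group from the common boundary, and swap tokens $x$ and $y$ in motion round $x+y-1$. Consecutive tokens of one group stay within distance two, so internal rounds remain available throughout. After $\min\{m,m'\}-1$ motion rounds, there are $\min\{m,m'\}$ disjoint adjacent pairs with one token from each group.

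A period has $2Q-3$ phases. For $l<j$, groups $l$ and $j$ cross in phase $l+j-2$. At that time they occupy places $j-l$ and $j-l+1$ in the order of groups.

Each phase consists of a stage, an *exchange round*, and a second stage. A stage repeats $L$ times a possibly idle motion round followed by an internal round. We choose $3n\le L\le Cn$ so that $L$ internal rounds average every group exactly. The first stage brings each crossing to the adjacent pairs described above. The exchange round applies gates to those pairs, and the second stage completes the crossing. The period is $\tau=(2Q-3)(4L+1)\le CK$.

*Exchange weights.* Before each exchange round, every group holds a single value. Each group meets its partners in increasing order of their index. We may therefore compute the values in the order $j=2,\dots,Q$ and, for each $j$, $l=1,\dots,j-1$.

Suppose that groups $1,\dots,j-1$ hold $x$ and group $j$ holds $y$. Their joint average is $x+\omega(y-x)$, where $\omega=m_j/(m_1+\dots+m_j)$. Once groups $1,\dots,l-1$ have been brought to this average, conservation of the sum shows that group $j$ holds $x+\psi(y-x)$, with

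$$m_j\psi=\omega(m_l+\dots+m_j).$$

On every pair in the exchange between groups $l$ and $j$, use the weight

$$a=\frac{m_l\,\omega}{\psi\min\{m_l,m_j\}}\le\frac{m_lm_j}{(m_l+m_j)\min\{m_l,m_j\}}\le1 .$$

This transfers $m_l\omega(y-x)$ to group $l$ and brings it to the joint average. After $l=j-1$, group $j$ also holds that average. The weights do not depend on $x$ or $y$, so the product over one period is $\Pi$.

*Windows.* Repeat this period, and call exchange rounds and period boundaries *breaks*. Up to permutations on both sides, a stretch without breaks has a block-diagonal product whose blocks are windows from Lemma 1.

A window of length $t$ that contains two breaks contains a whole stage. Any other window contains a stretch without breaks that has at least $\lfloor(t-1)/4\rfloor$ internal rounds. In both cases, its entries are at most $1/n+C\varphi_K(t)$. For $t<2\tau$ we have $1/n\le C\log(2K)/K\le C\varphi_K(t)$. For $t\ge2\tau$, the window equals $\Pi$. ∎

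**Theorem 1 (Achievable noise gain).**

*(a) Every connected graph supports an exact FTC sequence of rounds with $\tau\le C\Delta K$ such that, for all $i$ and all $t\ge1$,*

$$\|P_{i,t}\|_{\max}\le\frac1K+\frac{C\Delta\log2K}{t}. \tag{5}$$

*This sequence satisfies $N_{\max}\le C\Delta\log^22K$.*

*(b) The $B\times n$ grid with $B\le n$ supports an exact FTC sequence of rounds with $\tau\le Cn$ and $N_{\max}\le C(1+B^{-1}\log^22n)$.*

*Proof:* (a) Take a depth-first tour of a spanning tree of maximum degree $\Delta$. Each vertex is visited at most $\Delta+1$ times. Mark the first visit to each vertex of even depth and the last visit to each vertex of odd depth. Of a visit at odd depth and the visit that follows it, at least one is marked. Consecutive marks are therefore at most three steps apart.

Run Lemma 2 on the agents, ordered by their marks. Each gate corresponds to a stretch of the tour with at most six steps. Within one round, each visit belongs to at most three stretches, so each stretch shares a vertex with fewer than $21(\Delta+1)$ others. Greedy coloring splits the stretches into at most $21(\Delta+1)$ classes, each consisting of vertex-disjoint stretches.

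A class is executed on the tree in eleven rounds. At most five swaps bring the two values together, the gate is applied, and the swaps are reversed. After padding, each round of Lemma 2 takes exactly $231(\Delta+1)$ rounds on $\mathcal G$. This gives the period and (5). Windows of length at least $2\tau$ equal $\Pi$, so summing (5) over $t<2\tau$ bounds (3).

(b) On a path the slowdown in (a) is constant, so the finer window bound of Lemma 2 survives. Alternate between the path sequence on all rows and the path sequence on all columns. A window is then a Kronecker product of two path windows. Its entries are at most

$$\big(1/B+C\varphi_n(t)\big)\big(1/n+C\varphi_n(t)\big),$$

and it equals $\Pi$ once $t\ge Cn$.

Take $\tau\le Cn$ rounds with product $\Pi$ as the period. Every window of the periodic sequence contains a whole period or has at least half of its length inside one period. The same bound therefore holds with a larger $C$. Sum it over $t<2\tau$, using $\sum_{t<2\tau}\varphi_n(t)\le C\log^22n$ and $\sum_t\varphi_n(t)^2\le C$. ∎

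### D. Lower Bounds on the Consensus Error

The lower bounds only involve noise of age at most $K$. Define

$$R_{k,i}\triangleq\sum_{t=1}^K\|e_k^{\mathsf T}P_{i,t}\|^2,\qquad\text{so that}\qquad1\le R_{k,i}\le1+N_{k,i}.$$

**Theorem 2 (Unavoidable noise gain).** *Every sequence satisfying Assumption 3, of any period, has the following properties.*

*(a) $R_{\max}\ge c\Delta$.*

*(b) If the agents can be numbered so that neighbors differ by at most $B$, then $R_{\rm av}\ge cB^{-1}\log^22K$.*

Part (b) applies to the path with $B=1$, to the ring with $B=2$, and to the $B\times n$ grid. In each case it matches Theorem 1.

*Proof of (a):* Since $R_{k,i}\ge1$, we may assume $\Delta\ge11$. Win's theorem [16] states that a connected graph has a spanning tree of maximum degree at most $d\ge3$ if deleting any vertex set $S$ leaves at most $(d-2)|S|+2$ components. Taking $d=\Delta-1$, we find a nonempty set $S$ whose deletion leaves more than $(\Delta-3)|S|$ components.

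For a component $U$, let $f(U)$ be the phase average of $\sum_{k\in U,\,l\in S}[A_i]_{kl}$. Column sums give $\sum_Uf(U)\le|S|$. Choosing $U$ to minimize $f(U)/|S|+|U|/K$ yields

$$f(U)\le\frac2{\Delta-3},\qquad|U|\le\frac{2K}{\Delta-3}.$$

The probability vector $v_t=|U|^{-1}\mathbb 1_U^{\mathsf T}P_{i,t}$ has entries at most $1/|U|$. On average over $i$, its mass on $U$ therefore falls by at most $f(U)/|U|$ per step. The average mass is at least $\frac12$ for $t\le T=|U|(\Delta-3)/4$, and $2\le T\le K$.

For these $t$, the phase average of $\|v_t\|^2$ is at least $1/(4|U|)$. By convexity, the same bound holds for the average of $\|e_k^{\mathsf T}P_{i,t}\|^2$ over $i$ and $k\in U$. Hence $R_{\max}\ge\lfloor T\rfloor/(4|U|)\ge(\Delta-3)/32$. ∎

*Proof of (b):* The idea is that fast spreading at a given time scale forces two independent walks to change order and change back on that scale. All scales must share a single budget of order changes.

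Let $I$ be a uniformly random phase. Given $I=i$, let $(X_t)_{t\in\mathbb Z}$ be the Markov chain with uniform marginals and transition matrix $A_{i-t}$ from time $t$ to $t+1$. The law of $X_t$ given $X_0=k$ is then $e_k^{\mathsf T}P_{i,t}$. After averaging over $I$, the process is stationary.

All entropies below are conditioned on $I$. Set

$$h(u)=H(X_u\mid X_0)=H(X_0\mid X_u)\in[0,\log K],\qquad\gamma(u)=h(2u)-h(u).$$

By Jensen's inequality, the average of $\|e_k^{\mathsf T}P_{i,u}\|^2$ is at least $e^{-h(u)}$. With $m=\lfloor\log_2K\rfloor$, monotonicity of the row norms gives

$$R_{\rm av}\ge\sum_{j=1}^m2^{j-1}e^{-h(2^j)}. \tag{6}$$

*Step 1: The budget.* Let $Y$ be a copy of $X$, independent of it given $I$. Let $S_t$ be the sign of $X_t-Y_t$, with ties broken by independent fair coins. Define

$$D(u)=\mathbb P(S_0\ne S_u),\qquad\pi(u)=\mathbb P(S_{-u}\ne S_0,\ S_0\ne S_u).$$

The sign can change in one step only if $|X_0-Y_0|\le2B$, so $D(1)\le5B/K$. Stationarity gives $2D(u)-D(2u)=2\pi(u)$. Dividing by $2u$ and telescoping over powers of two, we obtain

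$$\sum_{j\ge0}2^{-j}\pi(2^j)\le\frac{5B}K. \tag{7}$$

*Step 2: Overlap forces reversals.* Fix $u$, and define

$$\beta_\pm(x,y)=\sum_z\sqrt{\mathbb P(X_{\pm u}=z\mid X_0=x,I)\,\mathbb P(X_{\pm u}=z\mid X_0=y,I)} .$$

Let $p,p'$ be two laws, and put $\beta=\sum\sqrt{pp'}$ and $\omega=\sum\min\{p,p'\}$. Cauchy–Schwarz gives $\omega\ge\beta^2/2$. The product law $p\otimes p'$ dominates a symmetric measure of mass $\omega^2$. Independent draws from $p$ and $p'$ therefore produce each sign with probability at least $\omega^2/2\ge\beta^4/8$.

Given $(I,X_0,Y_0,S_0)$, the past and the future are independent. Hence

$$\pi(u)\ge\frac1{64K^2}\,\mathbb E_I\sum_{x,y}\big(\beta_-(x,y)\beta_+(x,y)\big)^4. \tag{8}$$

*Step 3: Entropy forces overlap.* Abbreviate $h=h(u)$, $\gamma=\gamma(u)$ and

$$(W,U,X,V)=(X_{-2u},X_{-u},X_0,X_u).$$

Draw $X'$ from the conditional law of $X$ given $(I,U,V)$, independently of $(W,X)$. By the Markov property, $(W,U,X',V)$ has the same law as $(W,U,X,V)$. Moreover, $W$ is independent of $(X,X')$ given $(I,U)$.

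The chain rule gives $H(X\mid U,V)=2h-h(2u)=h-\gamma$. Consequently,

$$H(X,X')\ge\log K+h-\gamma,\qquad H(U,V,X,X')=\log K+3h-\gamma. \tag{9}$$

On the other hand, $H(W,X,X')\le\log K+2h(2u)$ and $H(W\mid X,X')\ge H(W\mid U)=h$. Thus $H(X,X')\le\log K+h+2\gamma$. Combining this with (9),

$$H(U\mid X,X')+H(V\mid X,X')\ge2h-3\gamma. \tag{10}$$

For a nonnegative function $f$ and a random variable $Z$, Gibbs' inequality states that $\log\sum_zf(z)\ge\mathbb E\log f(Z)+H(Z)$. Apply it conditionally on $(I,X,X')$ to the sums defining $\beta_\pm$:

$$\mathbb E\log\beta_-(X,X')\ge H(U\mid X,X')-h,\qquad\mathbb E\log\beta_+(X,X')\ge H(V\mid X,X')-h .$$

By (10), the two right-hand sides add up to at least $-3\gamma$. Apply Gibbs' inequality once more, with $Z=(X,X')$, and use (9):

$$\mathbb E_I\log\sum_{x,y}(\beta_-\beta_+)^4\ge\log K+h-13\gamma .$$

Jensen's inequality and (8) now give

$$\pi(u)\ge\frac{e^{h(u)-13\gamma(u)}}{64K}. \tag{11}$$

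*Step 4: Summing over scales.* From (7) and (11),

$$\sum_{j=1}^m2^{-j}e^{h(2^j)-13\gamma(2^j)}\le320B .$$

The increments telescope, so $\sum_{j=1}^m\gamma(2^j)\le\log K\le2m$. Multiply the last display by (6), and apply Cauchy–Schwarz and the arithmetic–geometric mean inequality:

$$640B\,R_{\rm av}\ge\Big(\sum_{j=1}^me^{-13\gamma(2^j)/2}\Big)^2\ge e^{-26}m^2 .\qquad∎$$

### E. Main Result

Let $\boldsymbol w_{c,i}$ be the network centroid and $\widehat{\boldsymbol w}_i=(I-\Pi)\boldsymbol w_i$. The vectors $\boldsymbol g_i$ and $\boldsymbol d_i$ have the same mean, so

$$\boldsymbol w_{c,i+1}=\boldsymbol w_{c,i}-\frac\mu K\sum_{k=1}^K\boldsymbol q_{k,i}. \tag{12}$$

Put $\boldsymbol z_i=\boldsymbol q_i-\boldsymbol d_{i-1}$. Then $\boldsymbol d_i-\boldsymbol d_{i-1}=\alpha\boldsymbol z_i$ and $\boldsymbol q_i-\boldsymbol d_i=(1-\alpha)\boldsymbol z_i$. Unrolling (4) gives

$$\widehat{\boldsymbol w}_i=\widehat P_{i,i}\boldsymbol w_0-\mu\sum_{t=1}^iT_{i,t}\boldsymbol z_{i-t}=\widehat P_{i,i}\boldsymbol w_0-\mu\sum_{u=1}^iH_{i,u}\boldsymbol q_{i-u}, \tag{13}$$

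where

$$T_{i,t}=(1-\alpha)\widehat P_{i,t}+\alpha t\,\widehat P_{i,t+1},\qquad H_{i,u}=T_{i,u}-\alpha\sum_{t=1}^{u-1}(1-\alpha)^{u-1-t}T_{i,t}. \tag{14}$$

Define the effective length $\theta=\tau$ if $\epsilon_\tau=0$, and otherwise

$$\theta=\tau\left\lceil\frac{\log(e\sqrt K)}{\log(1/\epsilon_\tau)}\right\rceil .$$

The matrix $A_\theta\cdots A_1-\Pi$ has both spectral norm and $\infty$-norm at most $1/e$. A window of length $t$ contains at least $t/\theta-2$ such blocks, so

$$\max\{\|\widehat P_{i,t}\|,\ \|\widehat P_{i,t}\|_\infty\}\le Ce^{-t/\theta}. \tag{15}$$

**Theorem 3 (Learning performance).** *Let Assumptions 1–3 hold with $\epsilon_\tau<1$. Take $\alpha=1/\theta$ and $\mu\le c/(\kappa\delta\theta)$. Then, for all $i\ge0$,*

$$\max_k\mathbb E\|\boldsymbol w_{k,i}-w^o\|^2\le C\Big[\Big(1-\frac{\mu\nu}4\Big)^iD_0+\frac{\mu\sigma^2}{\nu K}+\kappa^2\mu^2\sigma^2N_{\max}\Big], \tag{16}$$

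*where $D_0=\kappa^2\max_k\big(\|\boldsymbol w_{k,0}-w^o\|^2+\mu^2\theta^2\|\nabla J_k(w^o)\|^2\big)$.*

*In particular, with the sequence of Theorem 1(a), every agent has steady-state error $O(\mu\sigma^2/(\nu K))$ whenever*

$$\mu\le\frac{c}{\kappa\delta\,\Delta K\log^22K}. \tag{17}$$

*Proof:* By (14), (15) and $\alpha=1/\theta$,

$$\|T_{i,t}\|_\infty\le Ce^{-t/(2\theta)},\qquad\|H_{i,u}\|_\infty\le Ce^{-u/(2\theta)}. \tag{18}$$

Next, split each window in $T_{i,t}$ after its $\lceil t/2\rceil$ leftmost factors, and apply (15) to the remaining factors. This absorbs the factor $1+t/\theta$ and gives $\|e_k^{\mathsf T}T_{i,t}\|\le C\|e_k^{\mathsf T}\widehat P_{i,\lceil t/2\rceil}\|$. The scalar filter that maps $T$ to $H$ in (14) has $\ell^1$-norm at most two. Young's convolution inequality therefore yields

$$\sum_{u\ge1}\|e_k^{\mathsf T}H_{i,u}\|^2\le CN_{k,i}. \tag{19}$$

Define

$$x_i^2=\mathbb E\|\boldsymbol w_{c,i}-w^o\|^2,\qquad y_i^2=\max_k\mathbb E\|\widehat{\boldsymbol w}_{k,i}\|^2,\qquad\zeta=\max_k\|\nabla J_k(w^o)\| .$$

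Split $\boldsymbol q_{k,j}$ into three parts, and bound the root-mean-square contribution of each to one agent's entry in (13).

- The constant part $\nabla J_k(w^o)$ enters $\boldsymbol z_{k,j}$ with the factor $(1-\alpha)^j$. By (18), it contributes at most $C\mu\theta\zeta e^{-i/(2\theta)}$.
- The noise is uncorrelated across agents and times. By (19), it contributes at most $C\mu\sigma\sqrt{N_{\max}}$.
- The remainder $\nabla J_k(\boldsymbol w_{k,j})-\nabla J_k(w^o)$ has root mean square at most $\delta(x_j+y_j)$. By (18) and Minkowski's inequality, it contributes at most $C\mu\delta\sum_{u=1}^ie^{-u/(2\theta)}(x_{i-u}+y_{i-u})$.

The initial term is bounded by (15). Squaring and using Cauchy–Schwarz, we find an absolute constant $C_1\ge1$ such that

$$y_i^2\le C_1\Big[e^{-i/\theta}(y_0^2+\mu^2\theta^2\zeta^2)+\mu^2\sigma^2N_{\max}+\mu^2\delta^2\theta\sum_{u=1}^ie^{-u/(2\theta)}(x_{i-u}^2+y_{i-u}^2)\Big]. \tag{20}$$

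For $\mu\le1/\delta$, the map $w\mapsto w-\mu\nabla J(w)$ is $(1-\mu\nu)$-Lipschitz. Hence (12) and convexity of the square give

$$\begin{aligned}x_{i+1}^2&\le\big((1-\mu\nu)x_i+\mu\delta y_i\big)^2+\frac{\mu^2\sigma^2}K\\&\le(1-\mu\nu)x_i^2+\mu\nu\kappa^2y_i^2+\frac{\mu^2\sigma^2}K.\end{aligned} \tag{21}$$

Let $\rho=1-\mu\nu/4$ and $E_i=\rho^iE+F$, where

$$E=x_0^2+8C_1\kappa^2(y_0^2+\mu^2\theta^2\zeta^2),\qquad F=\frac{2\mu\sigma^2}{\nu K}+8C_1\kappa^2\mu^2\sigma^2N_{\max}.$$

We show by induction that $x_i^2\le E_i$ and $y_i^2\le E_i/(4\kappa^2)$. Both hold at $i=0$.

The step-size condition gives $\rho\ge e^{-1/(4\theta)}$, so $E_{i-u}\le e^{u/(4\theta)}E_i$. The first two terms of (20) total at most $E_i/(8\kappa^2)$. By the induction hypothesis, the third is at most $8C_1\mu^2\delta^2\theta^2E_i$. This is at most $E_i/(8\kappa^2)$ when $c$ is small. Inequality (21) then gives

$$x_{i+1}^2\le\Big(1-\frac{3\mu\nu}4\Big)E_i+\frac{\mu\nu F}2\le E_{i+1}.$$

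This closes the induction. Since $E\le CD_0$, (16) follows. For (17), substitute $\theta=\tau\le C\Delta K$ and $N_{\max}\le C\Delta\log^22K$. ∎

The last term of (16) cannot be improved much by another sequence or another filter gain. To see this, take $M=1$, $J_k(w)=w^2/2$, and i.i.d. noise of unit variance. Fix $\alpha$ and a sequence with $\epsilon_\tau<1$. Let $\Gamma_{k,i}$ be the limit, as $\mu\to0$, of $\mu^{-2}$ times the steady-state value of $\mathbb E\,\widehat{\boldsymbol w}_{k,i}^2$ at phase $i$.

The centroid and the disagreement are uncorrelated in this problem. The steady-state error of agent $k$ is therefore

$$\frac{\mu}{(2-\mu)K}+\mu^2\big(\Gamma_{k,i}+o(1)\big),$$

where the first term is exactly that of the centralized algorithm.

**Theorem 4 (Converse).** *Consider this quadratic problem under Assumption 3, with $\epsilon_\tau<1$.*

*(a) For every $\alpha\in[0,1]$, we have $\Gamma_{k,i}\ge(R_{k,i}-3)/18$. Hence $1+\Gamma_{\max}\ge c\Delta$ on every graph, and $1+\Gamma_{\rm av}\ge c\log^2K$ on paths and rings.*

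*(b) For Aug-DGM ($\alpha=1$) on the path, $1+\Gamma_{\rm av}\ge cK/\log K$.*

*Proof:* The disagreement parts of $(\boldsymbol w/\mu,\boldsymbol g,\boldsymbol d)$ obey a periodic linear recursion whose coefficients are continuous in $\mu$. At $\mu=0$ it is block triangular and exponentially stable. (For $\alpha=0$, omit $\boldsymbol g=\boldsymbol d=0$.) Its steady-state covariance is thus continuous at $\mu=0$, and (13) gives

$$\Gamma_{k,i}=\sum_{u\ge1}\|e_k^{\mathsf T}H_{i,u}\|^2 .$$

We suppress the index $i$. Inverting (14) gives

$$T_u=H_u+\alpha\sum_{v<u}H_v. \tag{22}$$

We use Hardy's inequality, which states that taking running averages increases the $\ell^2$-norm of a sequence by at most a factor of two.

(a) Let $\lambda_u=1-\alpha+\alpha u\ge\max\{1,\alpha u\}$. By (22) and Hardy's inequality,

$$\sum_u\lambda_u^{-2}\|e_k^{\mathsf T}T_u\|^2\le9\Gamma_{k,i}.$$

The matrix $T_u/\lambda_u+\Pi$ is a convex combination of the nonnegative matrices $P_u$ and $P_{u+1}$. Therefore

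$$\lambda_u^{-2}\|e_k^{\mathsf T}T_u\|^2\ge\tfrac12\|e_k^{\mathsf T}P_{u+1}\|^2-\tfrac1K .$$

Summing over $u<K$ gives $9\Gamma_{k,i}\ge(R_{k,i}-1)/2-1$. Now apply Theorem 2.

(b) We may assume $K\ge7$. Let $\|\cdot\|_*$ be the root mean square, over phases, of the Frobenius norm. Put $L_i=I-A_i$ and

$$D_u=\widehat P_u-\widehat P_{u+1}=\widehat P_uL_{i-u}.$$

For $\alpha=1$ we have $\widehat P_{u+1}=u^{-1}\sum_{v\le u}H_v$ and $uD_u=\widehat P_u-H_u$. Also $\sum_u\|H_u\|_*^2=K\Gamma_{\rm av}$ and $\|\widehat P_1\|_*^2\le K$. Hardy's inequality gives

$$\sum_u\|\widehat P_u\|_*^2\le Q,\qquad\sum_uu^2\|D_u\|_*^2\le Q,\qquad Q\triangleq CK(1+\Gamma_{\rm av}). \tag{23}$$

A doubly-stochastic matrix on a path is symmetric, because the flows across each edge must balance. Thus $L_i$ is a Laplacian with edge weights at most one. The unit vector $f$ with entries proportional to $k-(K+1)/2$ satisfies $f^{\mathsf T}L_if\le12/K^2$. Consequently,

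$$\|D_uf\|^2\le\frac{12}{K^2}\operatorname{tr}\big(\widehat P_uL_{i-u}\widehat P_u^{\mathsf T}\big)\le\frac{12}{K^2}\|D_u\|_F\|\widehat P_u\|_F .$$

By (23) and Cauchy–Schwarz, $\sum_uu\|D_uf\|_*^2\le12Q/K^2$.

By (23) again, some $u_0\le4Q+1$ has $\|\widehat P_{u_0}f\|_*\le\frac12$. However, $\|\widehat P_1f\|_*\ge1-12/K^2\ge\frac34$. Hence

$$\frac1{16}\le\Big(\sum_{u<u_0}\|D_uf\|_*\Big)^2\le\frac{12Q}{K^2}\big(1+\log(4Q+1)\big).$$

It follows that $Q\ge cK^2/\log K$, which proves (b). ∎

## III. Discussion

The table lists the coefficient of $\mu^2\sigma^2$ on the path, for the quadratic problem above and large $K$.

| Algorithm and weights | Coefficient |
|---|---|
| Aug-DGM with FTC, guarantee of [1], [2] | $O(\tau^2/(1-\epsilon_\tau)^2)$, no better than order $K^2$ |
| Diffusion, any constant matrix | $\Omega(K)$ |
| Aug-DGM, any sequence | $\Omega(K/\log K)$ |
| Recursion (4), best sequence and filter gain | $\Theta(\log^2K)$ |

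The second row holds because the vector $f$ in the last proof forces an eigenvalue of at least $1-12/K^2$. The last row combines (19) with Theorems 1 and 4(a).

The length of a sequence is therefore not what determines its noise accumulation. On the path, the sequence of Theorem 1 is exact, has period of the optimal order $K$, and has noise gain of optimal order. Neither property has to be traded for another. The polynomial penalty of Aug-DGM comes from the factor $\alpha t$ in (14), which amplifies old noise. Taking $\alpha=1/\theta$ keeps this factor bounded until the noise has been averaged out.

For diffusion on the quadratic problem, the result also holds at finite step sizes. For $\mu\in(0,1]$, the ratio of an agent's steady-state error to the centralized error is exactly

$$K\mu(2-\mu)\sum_{t\ge1}(1-\mu)^{2(t-1)}\|e_k^{\mathsf T}P_{i,t}\|^2 .$$

This is a geometric average of a nonincreasing sequence, so it is nondecreasing in $\mu$. It is at most $1+2\mu KN_{k,i}$, and for $\mu\le1/K$ it is at least $c\mu KR_{k,i}$. On a long path, the largest step size at which some sequence keeps every agent within a factor of two of centralized performance is thus $\Theta(1/(K\log^2K))$. For constant matrices it is $O(1/K^2)$.

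These results have the following limits.

- The construction requires a known spanning tree and a common clock. A tree of degree at most $\Delta+1$ can be found in polynomial time [20].
- The constants are large and have not been optimized, and we report no simulations.
- For general graphs, a factor $\log^2K$ separates the upper and lower bounds. Theorem 2(b) shows that it cannot be removed from the upper bound in general.
- The converse concerns recursion (4) with nonnegative doubly-stochastic weights. It does not cover signed weights, or double-loop methods that freeze the models while consensus runs.

## IV. Conclusion

For periodic, nonnegative, doubly-stochastic combination sequences, the least maximum degree of a spanning tree determines the optimal worst-agent noise gain up to an additive constant and a factor $\log^2K$. On paths and rings the optimum is exactly of order $\log^2K$. One-peer exact FTC sequences attain these upper bounds, and for smooth strongly-convex problems with small step sizes, a local filter lets gradient tracking benefit from them. A constant-factor characterization for every graph remains open.

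## References

[1] A. Fainman and S. Vlaski, "Decentralized learning with approximate finite-time consensus," arXiv:2501.07967, 2025.

[2] A. Fainman and S. Vlaski, "On the convergence of decentralized stochastic gradient-tracking with finite-time consensus," arXiv:2505.23577, 2025.

[3] E. D. H. Nguyen, X. Jiang, B. Ying, and C. A. Uribe, "On graphs with finite-time consensus and their use in gradient tracking," *SIAM J. Optim.*, 2025.

[4] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271, 2026.

[5] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, 2007.

[6] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. NeurIPS*, 2022.

[7] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

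[8] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, 2012.

[9] E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," *IEEE Trans. Autom. Control*, 2019.

[10] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, 2000.

[11] N. Alon, F. R. K. Chung, and R. L. Graham, "Routing permutations on graphs via matchings," *SIAM J. Discrete Math.*, 1994.

[12] C.-K. Ko, "On matrix factorization and scheduling for finite-time average-consensus," Ph.D. dissertation, California Institute of Technology, 2010.

[13] J. J. Karaganis, "On the cube of a graph," *Canad. Math. Bull.*, 1968.

[14] R. Blecksmith, M. McCallum, and J. L. Selfridge, "3-smooth representations of integers," *Amer. Math. Monthly*, 1998.

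[15] W. van Doorn and A. R. F. Everts, "Smooth sums with small spacings," arXiv:2511.04585, 2025.

[16] S. Win, "On a connection between the existence of $k$-trees and the toughness of a graph," *Graphs Combin.*, 1989.

[17] I. Z. Ruzsa, "Sumsets and entropy," *Random Struct. Algorithms*, 2009.

[18] Y. Liu, T. Lin, A. Koloskova, and S. U. Stich, "Decentralized gradient tracking with local steps," arXiv:2301.01313, 2023.

[19] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," in *Proc. IEEE CDC*, 2015.

[20] M. Fürer and B. Raghavachari, "Approximating the minimum-degree Steiner tree to within one of optimal," *J. Algorithms*, 1994.
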